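# Optimal Bayesian Regret of Combinatorial Gaussian Process Bandits on Road Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online navigation as a combinatorial Gaussian process (GP) semi-bandit. In each of $T$ rounds, an agent drives a route of at most $K$ segments and observes a noisy reward on each. On two-dimensional networks, existing Bayesian regret bounds are of order $\min\{KT,K^{3/2}\sqrt T\}$, which is linear until the agent has had time to cover the map. We show that the optimal Bayesian regret, in the worst case over Gaussian priors with bounded covariance eigenvalues, is $\min\{KT^{2/3},K^{5/4}\sqrt T\}$ up to factors of $\log T$. In particular, the regret per segment is sublinear uniformly in the size of the network. The rate is attained by a variant of Thompson sampling that commits irrevocably to increasingly dense waypoints, whereas GP-UCB, GP-BayesUCB and GP-TS are polynomially suboptimal. We also determine the optimal rates in higher dimensions, under random congestion and under volatile arms.

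## 1 Introduction

In a combinatorial semi-bandit, an agent repeatedly selects a set of base arms, called a super arm, and observes the reward of each member. A central application is online navigation, where base arms are road segments and super arms are routes (Åkerblom et al., 2023). Gaussian priors suit this application, since they combine a physical model of the vehicle with correlations between segments.

Sandberg, Åkerblom and Haghir Chehreghani (2025) analyzed GP-UCB, GP-BayesUCB (GP-BUCB) and GP Thompson sampling (GP-TS) for this problem, building on Srinivas et al. (2012) and Russo & Van Roy (2014). Their Bayesian regret bound is $\tilde O(\sqrt{\lambda KT\gamma_{TK}})$, where $\gamma_{TK}$ is the maximum information gain and $\lambda$ bounds the covariance eigenvalues. They noted a gap in the dependence on $K$ and the absence of general Bayesian lower bounds. Wen et al. (2015) proved related bounds for linear models.

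There are reasons to expect such bounds to be optimal. For a set $\mathcal A$ of unstructured arms, $\sqrt{K|\mathcal A|T}$ is the worst-case semi-bandit rate up to logarithms (Kveton et al., 2015; Huang et al., 2026). Ma & Scarlett (2026) give a general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for frequentist kernel bandits. For navigation, however, this would be discouraging. If every segment has some uncertainty of its own, the information gain is of order at least $\min\{TK,|\mathcal A|\}$. The bound is then linear in $T$ until the agent could have driven every road.

We show that much faster learning is possible, and we determine how much faster. Table 1 summarizes the two-dimensional case.

**Table 1.** Worst-case Bayesian regret on two-dimensional networks with $\lambda=O(1)$, up to logarithmic factors. Each entry in the last column is both an upper and a lower bound.

| Setting | Sandberg et al. (2025), upper bound | This paper |
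|---|---|---|
| Fixed routes, best policy | $\min\{KT,K^{3/2}\sqrt T\}$ | $\min\{KT^{2/3},K^{5/4}\sqrt T\}$ |
| Random congestion, best policy | $\min\{KT,K^{3/2}\sqrt T\}$ | $\min\{KT^{3/4},K^{3/2}\sqrt T\}$ |
| Volatile routes, best policy | $\min\{KT,K^{3/2}\sqrt T\}$ | $\min\{KT,K^{3/2}\sqrt T\}$ |
| Fixed routes, GP-UCB, GP-BUCB or GP-TS | $\min\{KT,K^{3/2}\sqrt T\}$ | $\min\{KT,K^{3/2}\sqrt T\}$ |

The idea is that, under a Gaussian prior, the coarse shape of a route matters little. Fixing every $\ell$-th vertex according to a posterior sample costs about $\sigma/\sqrt\ell$ per segment, where $\sigma$ is the current uncertainty. It also removes most of the map from consideration. As $\sigma$ falls, the agent can afford denser waypoints, so the region that must be learned shrinks as the required precision grows.

Giving up on the optimal action is familiar from many-armed bandits (Berry et al., 1997) and satisficing Thompson sampling (Russo & Van Roy, 2022). Counting waypoint sequences is a classical device in first-passage percolation (Kesten, 1993). Karntikoon et al. (2024) use low-dimensional geometry to estimate random shortest-path distances from few queries. To our knowledge, neither repeated commitment of this kind nor the resulting regret rates have appeared before.

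Our contributions are the following.

- We introduce Pinned Thompson sampling and bound its regret for arbitrary combinatorial families.
- We prove matching upper and lower bounds for navigation in every integer dimension $D\ge2$, jointly in $K$ and $T$. For long routes we also find the optimal dependence on $\lambda$.
- We show that the three standard algorithms miss the optimal rate. Even on a grid with an i.i.d. prior, they collect a vanishing fraction of the optimal reward as the grid grows.

## 2 Setup and Algorithms

### 2.1 Problem formulation

The base arms $\mathcal A$ are the vertices of a finite directed graph. As in the line graph of Sandberg et al., vertices represent road segments and arcs represent legal turns. A *route* is a simple path with at most $K$ vertices that starts at a fixed origin. The set $\mathcal S$ of feasible super arms is any nonempty set of routes, such as those ending at a given destination.

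Let $\mathrm{vol}(r)$ be the largest number of vertices reachable from a single vertex in at most $r$ steps. The network has *dimension* $D$ if
$$\mathrm{vol}(r)\le\kappa r^D\qquad\text{for all integers }r\ge1 .$$
We may then assume $|\mathcal A|\le\kappa K^D$. A *subgrid* is a finite induced subgraph of the oriented lattice $\mathbb Z^D$, whose arcs are $z\to z+e_i$. It has dimension $D$ with $\kappa=D+1$. Throughout, $c$ and $C$ are positive constants that depend only on $D$ and $\kappa$.

The expected rewards are drawn as $f\sim\mathcal{GP}(\mu,k)$, where $\mu$ is arbitrary and $k(a,a)\le1$. We write $f(\mathbf a)=\sum_{a\in\mathbf a}f(a)$, and likewise for other functions on $\mathcal A$. Let $\lambda\ge1$ bound the eigenvalues of all principal submatrices of $k$ of size at most $K$. Independent priors have $\lambda=1$.

In round $t$, the agent selects a route $\mathbf a_t$ and observes the reward of each $a\in\mathbf a_t$ with independent $\mathcal N(0,1)$ noise. We consider three settings.

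- **Fixed.** All of $\mathcal S$ is available in every round.
- **Congested.** All of $\mathcal S$ is available, and the expected reward is $f(a)+x_t(a)$. The context $x_t$ is observed before acting. The contexts are i.i.d. over rounds and independent of $f$, with independent Gaussian coordinates of variance at most one.
- **Volatile.** Only a nonempty subset $\mathcal S_t\subseteq\mathcal S$ is available. It may depend on past observations.

The Bayesian regret $\mathrm{BR}(T)$ is the expected total shortfall over $T$ rounds, relative to the best available route in each round. Ties are broken by a fixed order.

### 2.2 Bayesian framework and Pinned Thompson sampling

Let $\mathcal H_t$ be everything known to the agent before it selects $\mathbf a_t$. Let $\mu_t(a)$ and $\sigma_t^2(a)$ be the posterior mean and variance of $f(a)$ given $\mathcal H_t$, and let $v_t(\mathbf a)$ be the posterior variance of $f(\mathbf a)$.

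GP-TS selects the best available route under a fresh posterior sample. GP-UCB maximizes $\sum_{a\in\mathbf a}(\mu_t(a)+\sqrt{\beta_t}\,\sigma_t(a))$. GP-BUCB is GP-UCB with a particular choice of $\beta_t$.

Our algorithm uses *labelings* $\psi_1,\dots,\psi_J$, which are functions on $\mathcal S$. For navigation we use the waypoint labeling $\psi^{(\ell)}$. It records the vertices in positions $1+\ell,1+2\ell,\dots$, after the route has been padded to length $K$ by repeating its last vertex.

> **Algorithm 1: Pinned Thompson sampling (PTS)**
>
> **Require:** labelings $\psi_1,\dots,\psi_J$ and phase lengths $n_1,\dots,n_J$ with sum at least $T$.
>
> Set $\mathcal R_0=\mathcal S$. For $j=1,\dots,J$, until $T$ rounds have been played:
>
> 1. Draw a posterior sample and find its best super arm $\tilde{\mathbf a}$ in $\mathcal R_{j-1}$.
> 2. *Pin* its label: $\mathcal R_j=\{\mathbf a\in\mathcal R_{j-1}:\psi_j(\mathbf a)=\psi_j(\tilde{\mathbf a})\}$.
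> 3. Run GP-TS on $\mathcal R_j$ for $n_j$ rounds.

PTS is therefore GP-TS with volatile arms, where the agent imposes the volatility on itself. In a layered network such as a subgrid, a pin closes the other vertices of the pinned layers. Each round and each pin then costs the same as a round of GP-TS.

## 3 Regret Analysis

The results are stated in terms of the rates
$$R^{\rm fix}(K,T)=K\min\Big\{T^{1-\frac1{2D-1}},\sqrt{TK^{D-3/2}}\Big\},\qquad R^{\rm con}(K,T)=K\min\Big\{T^{1-\frac1{2D}},\sqrt{TK^{D-1}}\Big\}.$$
For comparison, the information-gain bound on a grid with an i.i.d. prior is, up to logarithms,
$$R^{\rm vol}(K,T)=K\min\Big\{T,\sqrt{TK^{D-1}}\Big\}.$$
All proofs are in Appendix A.

### 3.1 Upper bounds

The main technical step bounds the loss from one pin.

**Lemma 1 (Cost of a pin).** *Let $f$ be a Gaussian vector on $\mathcal A$ and let $v(\mathbf a)=\operatorname{Var}f(\mathbf a)$. Let $\mathcal R$ be a family of super arms on which $\psi$ takes at most $e^H$ values. Let $\mathbf a^*$ maximize $f$ over $\mathcal R$, and let $\tilde{\mathbf a}$ be a copy of $\mathbf a^*$ that is independent of $f$. Then*
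$$\mathbb E\Big[f(\mathbf a^*)-\max_{\mathbf a\in\mathcal R:\ \psi(\mathbf a)=\psi(\tilde{\mathbf a})}f(\mathbf a)\Big]\le\sqrt{2H\,\mathbb E\,v(\mathbf a^*)} .$$

The bound counts labels rather than super arms. It also involves only the average variance of the optimal super arm, which is the quantity that Thompson sampling reduces. This gives a bound that needs no graph structure.

**Theorem 2 (General regret bound).** *Let $\mathcal S$ be any family of super arms of size at most $K$. Suppose that $\psi_j$ takes at most $e^{H_j}$ values, and that the super arms sharing any one value together use at most $M_j\ge K$ base arms. With $L=2+\log T$, PTS in the fixed setting satisfies*
$$\mathrm{BR}(T)\le T\sqrt{2\lambda KH_1}+\sum_{j=1}^J\sqrt{2Ln_jKM_j\log\frac{eM_j}{K}}+T\sum_{j=1}^{J-1}\sqrt{\frac{2\lambda LH_{j+1}M_j}{n_j}} .$$

For navigation, put $\bar T=\sqrt\lambda\,T$. Let $\ell_1$ be the least power of two that is at least $\min\{K,\bar T^{2/(2D-1)}\}$. We halve the spacing until $\ell_J=1$, using
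$$\ell_j=2^{1-j}\ell_1,\qquad\psi_j=\psi^{(\ell_j)},\qquad n_j=\big\lceil\bar T/\sqrt{\ell_j}\,\big\rceil .\tag{1}$$

**Theorem 3 (Upper bounds).** *On any network of dimension $D\ge2$:*

*(i) In the fixed setting, PTS with schedule (1) has $\mathrm{BR}(T)\le C\,R^{\rm fix}(K,\bar T)\log(e\bar T)$.*

*(ii) In the congested setting, PTS with one pin, made using a prior sample of $f+x_1$, has $\mathrm{BR}(T)\le C\,R^{\rm con}(K,\bar T)\log(e\bar T)$ for a suitable spacing.*

*(iii) In the fixed setting, replace the eigenvalue assumption by $k=k^{(1)}+k^{(2)}$, where the kernel $k^{(1)}$ has operator norm at most $\lambda$ and the kernel $k^{(2)}$ has maximum information gain $\gamma_T$. Use schedule (1), preceded by $n_1$ rounds of GP-TS on $\mathcal S$ if $\ell_1<K$. Then*
$$\mathrm{BR}(T)\le C\,R^{\rm fix}(K,\bar T)\sqrt{1+\gamma_T}\,\log(eK\bar T).$$

For $D=2$, part (i) bounds the regret per segment by $C\lambda^{1/3}T^{2/3}\log(e\lambda T)$. This does not depend on $K$, $|\mathcal A|$ or $\mu$.

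Part (iii) covers the form of kernel used in the experiments of Sandberg et al. Their graph component has bounded operator norm. Their feature component is a Matérn-5/2 kernel in three variables, so $\gamma_T=\tilde O(T^{3/8})$ for bounded features (Vakili et al., 2021). We do not claim that (iii) is tight.

### 3.2 Lower bounds

**Theorem 4 (Lower bounds).** *Let $D\ge2$ be an integer and let $K,T\ge C$. In each case below, there is an instance on a subgrid of $\mathbb Z^D$ on which every policy satisfies the stated bound. In (i)–(iii), the prior is independent.*

*(i) Fixed setting: $\mathrm{BR}(T)\ge c\,R^{\rm fix}(K,T)/\log T$.*

*(ii) Congested setting: $\mathrm{BR}(T)\ge c\,R^{\rm con}(K,T)/\sqrt{\log T}$.*

*(iii) Volatile setting: $\mathrm{BR}(T)\ge cK\min\{T,\sqrt{TK^{D-1}/\log K}\}$.*

*(iv) Fixed setting, with integer $\lambda\le T^{1/(D-1)}$ and $K\ge C\bar T^{2/(2D-1)}$: $\mathrm{BR}(T)\ge c\,R^{\rm fix}(K,\bar T)/\sqrt{\log T}$.*

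Parts (i), (ii) and (iv) match Theorem 3. Part (iii) shows that the bound of Sandberg et al. is tight for volatile arms, up to logarithms.

By (iv), the optimal regret for long routes in two dimensions grows as $\lambda^{1/3}$, so correlation makes the worst case harder. Sandberg et al. observed regret increasing with the kernel lengthscale, although our construction need not be the mechanism behind that observation.

### 3.3 Suboptimality of GP-UCB, GP-BUCB and GP-TS

**Theorem 5 (Standard algorithms).** *In the fixed setting:*

*(i) Let $D\ge2$ be an integer and let $K,T\ge C$. There is a subgrid with an independent prior on which GP-TS, and GP-UCB with any deterministic nondecreasing $\beta_t\ge0$, satisfy*
$$\mathrm{BR}(T)\ge cK\min\Big\{T,\sqrt{TK^{D-1}/\log K}\Big\}.$$

*(ii) Let $\mathcal S$ consist of all oriented paths in $\mathbb Z^2$ with $K$ vertices that start at the origin, and let the $f(a)$ be i.i.d. $\mathcal N(0,1)$. Fix $T$ and let $K\to\infty$. The ratio of expected reward to optimal expected reward tends to zero for GP-TS, and for GP-UCB whenever $\min_t\beta_t\to\infty$. For PTS, this ratio is at least $1-CT^{-1/3}\log(eT)$ for every $K\ge2$.*

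Both parts cover the GP-UCB and GP-BUCB schedules of Sandberg et al. For $D=2$, the three algorithms lose a factor of at least $\min\{T^{1/3},K^{1/4}\}$ in the worst case, up to logarithms.

Finally, some assumption on growth is necessary.

**Proposition 6 (Growth).** *Consider the fixed setting with a given $\lambda$.*

*(i) If $\log g(r)=o(r)$, then PTS can be tuned so that $\mathrm{BR}(T)/(KT)\to0$ as $T\to\infty$, uniformly over $K$ and over all networks with $\mathrm{vol}\le g$.*

*(ii) For every $\epsilon>0$, every $T$ and all sufficiently large $K$, there is a network with $\mathrm{vol}(r)\le C_\epsilon e^{\epsilon r}$ and an independent prior on which every policy has $\mathrm{BR}(T)\ge c_\epsilon KT$.*

## 4 Conclusion

We determined the worst-case Bayesian regret of navigation with Gaussian priors, up to logarithmic factors. For fixed routes it is polynomially smaller than the information-gain bound, and it is attained by adding irrevocable waypoints to Thompson sampling.

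The analysis assumes a known horizon, unit noise variance and exact posterior sampling, and we have not evaluated PTS empirically. The optimal regret for the particular prior in Theorem 5(ii) remains open and may be smaller than $KT^{2/3}$.

## A Proofs

An auxiliary inequality and the cited Gaussian results are stated in Appendix A.4.

### A.1 Upper bounds

**Proof of Lemma 1.** We use the transportation method of Marton and Talagrand. Write $f=m+\Sigma^{1/2}X$ with $X$ standard Gaussian. Let $Z=\psi(\mathbf a^*)$ and $p_z=\mathbb P(Z=z)$.

The law of $X$ given $Z=z$ has relative entropy $\log(1/p_z)$ with respect to the standard Gaussian. By Lemma 11(i), we can couple it with a standard Gaussian $X'$ so that $\mathbb E[\|X-X'\|^2\mid Z=z]\le2\log(1/p_z)$. Do this for every $z$ with $p_z>0$. Then $X'$ is independent of $Z$, and $\mathbb E\|X-X'\|^2\le2H$.

Put $f'=m+\Sigma^{1/2}X'$. The pair $(Z,f')$ has the same law as $(\psi(\tilde{\mathbf a}),f)$. Since $\mathbf a^*$ has label $Z$, the maximum of $f'$ over super arms with that label is at least $f'(\mathbf a^*)$. The loss is therefore at most
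$$\mathbb E\,(f-f')(\mathbf a^*)\le\mathbb E\big[\sqrt{v(\mathbf a^*)}\,\|X-X'\|\big]\le\sqrt{2H\,\mathbb E\,v(\mathbf a^*)} .\tag{2}$$
∎

Let $N_t(a)$ count the observations of $a$ before round $t$, and call $a$ *fresh* if $N_t(a)=0$. Define
$$u_t(\mathbf a)=\sum_{a\in\mathbf a}\frac1{\max\{1,N_t(a)\}} .$$
The posterior covariance equals that of a nonadaptive experiment with the same counts. In that experiment, estimate each visited arm by its sample mean and each fresh arm by its prior mean. The posterior variance is at most the mean squared error of this estimator, so
$$\sum_{a\in\mathbf a}\sigma_t^2(a)\le u_t(\mathbf a),\qquad v_t(\mathbf a)\le\lambda u_t(\mathbf a).\tag{3}$$

**Lemma 7 (One phase).** *Suppose GP-TS runs for $n$ of the $T$ rounds on a family that is known at the start of the phase and uses at most $M\ge K$ base arms.*

*(a) In all three settings, its expected regret relative to the best available member of the family is at most $\sqrt{2LnKM\log(eM/K)}$.*

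*(b) In the fixed setting, the best member $\mathbf a^*$ satisfies $\mathbb E\,u_{t'}(\mathbf a^*)\le LM/n$, where $t'$ is the round after the phase.*

*Proof.* Each base arm contributes at most $1+\sum_{i<T}1/i\le L$ to $\sum_tu_t(\mathbf a_t)$. Hence this sum over the phase is at most $LM$.

Given $\mathcal H_t$, the choice $\mathbf a_t$ is independent of $f$ and has the same law as the best available member $\mathbf a_t^*$. The expected regret of round $t$ is thus $\mathbb E(f-\mu_t)(\mathbf a_t^*)$. By Lemma 10 applied given $\mathcal H_t$, then (3) and Jensen's inequality, this is at most
$$\sqrt{2K\log(eM/K)\,\mathbb E\,u_t(\mathbf a_t)} .\tag{4}$$
Summing with Cauchy–Schwarz proves (a).

For (b), $u_t$ is nonincreasing in $t$, so $n\,\mathbb Eu_{t'}(\mathbf a^*)\le\sum_t\mathbb Eu_t(\mathbf a^*)=\sum_t\mathbb Eu_t(\mathbf a_t)\le LM$. ∎

**Proof of Theorem 2.** Pins use only past observations and independent randomness, so they do not change the posterior. Let $\mathbf a_j^*$ be the best member of $\mathcal R_j$. The regret of a round in phase $j$ is
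$$\sum_{i\le j}\big(f(\mathbf a_{i-1}^*)-f(\mathbf a_i^*)\big)+f(\mathbf a_j^*)-f(\mathbf a_t).$$
Lemma 7(a) bounds the contribution of the last difference. Each pin loss is nonnegative and is paid in at most $T$ rounds.

By Lemma 1, the first pin loses at most $\sqrt{2\lambda KH_1}$ in expectation. If pin $j+1$ occurs, then phase $j$ was completed. Apply Lemma 1 to the posterior, followed by Jensen's inequality, (3) and Lemma 7(b). The expected loss from that pin is at most $\sqrt{2\lambda LH_{j+1}M_j/n_j}$. ∎

**Proof of Theorem 3.** Each waypoint is reachable from the previous one in at most $\ell$ steps. Each vertex of a route is reachable in at most $\ell$ steps from the origin or a waypoint. For $\psi^{(\ell)}$ with $\ell\le2K$, we may therefore take
$$H=\Big\lfloor\frac{K-1}{\ell}\Big\rfloor\log(\kappa\ell^D),\qquad M=2\kappa K\ell^{D-1}\ge\Big\lceil\frac K\ell\Big\rceil\mathrm{vol}(\ell).\tag{5}$$
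In particular, $H=0$ when $\ell\ge K$. Put $\Lambda=\log(e\bar T)$.

(i) The schedule covers the horizon because $n_J\ge T$. Since $\ell_j\le2\bar T^2$, we have $n_j\le2\bar T/\sqrt{\ell_j}$, and every logarithm in Theorem 2 and (5) is at most $C\Lambda$. The $j$-th term of each sum in Theorem 2 is then at most
$$C\Lambda K\sqrt{\bar T\ell_j^{D-3/2}} .$$
These bounds decrease geometrically in $j$, so their sum is at most $C\Lambda R^{\rm fix}(K,\bar T)$.

The first term of Theorem 2 vanishes if $\ell_1\ge K$. Otherwise $\ell_1^{D-1/2}\ge\bar T$, which gives
$$\bar T/\sqrt{\ell_1}\le\sqrt{\bar T\ell_1^{D-3/2}} .\tag{6}$$
The first term is at most $C\Lambda K\bar T/\sqrt{\ell_1}$, so it obeys the same bound.

(ii) Take $\ell=\lceil\min\{K,(\lambda T)^{1/D}\}\rceil$. In each round, apply Lemma 1 to $f+x_t$, whose route variances are at most $2\lambda K$. Together with Lemma 7(a), this gives
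$$\mathrm{BR}(T)\le C\Lambda K\Big(\mathbf 1_{\{\ell<K\}}\bar T/\sqrt\ell+\sqrt{T\ell^{D-1}}\Big).$$
If $\ell<K$, then $\ell^D\ge\lambda T$, so the second term dominates. Finally, $K\sqrt{T\ell^{D-1}}\le CR^{\rm con}(K,\bar T)$.

(iii) Lemma 7 does not use $\lambda$. By (4), the added phase costs at most $Cn_1K\sqrt{\log(eK)}$, which is within the claimed bound by (6). It remains to bound the pin losses.

Write $f=\mu+f^{(1)}+f^{(2)}$ with independent centered components, and fix the counts at the time of a pin. Let $\bar\sigma_t^2(a)$ be the posterior variance under the kernel $k^{(2)}$, given one observation of each visited arm with noise variance $2\lambda$.

We modify the estimator used for (3). At each fresh arm, add the corresponding GP regression estimate of $f^{(2)}(a)$, computed from the centered first observations of the visited arms. The actual noise in this regression includes $f^{(1)}$ and has covariance at most $2\lambda I$. The estimation error is therefore a sum $\zeta+\chi$ of jointly Gaussian centered vectors, with
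$$\operatorname{Var}\zeta(\mathbf a)\le\lambda u_t(\mathbf a),\qquad\operatorname{Var}\chi(a)\le\bar\sigma_t^2(a)\mathbf 1_{\{a\text{ fresh}\}} .$$
Here $\chi$ is the regression error. Subtracting conditional expectations given the data can only reduce these variances. Hence the posterior law of $f-\mu_t$ also has such a decomposition.

Represent $(\zeta,\chi)$ as a linear image of $X$ in the proof of Lemma 1. In (2), bound $\zeta-\zeta'$ as before, and bound $\chi$ and $-\chi'$ by Lemma 10. The pin loss exceeds its bound in (i) by at most
$$CK\sqrt{\log(eK)\,\mathbb E\,\bar u_t(\mathbf a^*)},$$
where $\bar u_t(\mathbf a)$ is the largest $\bar\sigma_t^2(a)$ over fresh $a\in\mathbf a$, or zero if there is none.

In each round, select an arm attaining $\bar u_t(\mathbf a_t)$, if one exists. Let $s_t^2\in[\bar u_t(\mathbf a_t),1]$ be its variance in the same regression, given only the previously selected arms. The chain rule for information gives $\sum_t\frac12\log(1+s_t^2/(2\lambda))\le\gamma_T$. Thus $\sum_t\bar u_t(\mathbf a_t)\le6\lambda\gamma_T$.

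Since $\bar u_t$ is nonincreasing, the proof of Lemma 7(b) gives $\mathbb E\bar u_t(\mathbf a^*)\le6\lambda\gamma_T/n_j$ after a phase of length $n_j$. The extra regret from the next pin is at most $CK\big(\bar T\ell_j^{1/2}\gamma_T\log(eK)\big)^{1/2}$. Summing over pins and using $1/2\le D-3/2$ completes the proof. ∎

### A.2 Lower bounds

**The network.** Let $\ell\ge3$, $w=\ell^{D-1}$ and $d_0=D(2D+1)$. For $u\in\{0,\dots,\ell-1\}^{D-1}$, put
$$z_u=\Big(2D\ell-2\sum_iu_i,\ 2u_1,\dots,2u_{D-1}\Big).$$
The *ladder* at $z_u$ is a chain of $\ell$ unit squares. Its *spine* vertices are $z_u+i(e_1+e_2)$ for $0\le i\le\ell$. Between consecutive spine vertices lie two *side* vertices, and a route uses exactly one of them.

A *block* is the cube $\{0,\dots,(2D+1)\ell\}^D$, with every vertex of coordinate sum in $[2D\ell,(2D+2)\ell]$ deleted unless it belongs to one of the $w$ ladders. Vertices of different ladders differ by at least two, either in $z^{(1)}-z^{(2)}$ or in a later coordinate. No arc joins them. A path between the two extreme corners of the block thus takes $d_0\ell$ steps and traverses exactly one ladder.

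Unless stated otherwise, we join $\lfloor(K-1)/(d_0\ell)\rfloor$ blocks corner to corner, and $\mathcal S$ consists of all paths from the first corner to the last. When $d_0\ell\le K-1$, there are at least $cK/\ell$ blocks. Regret is additive over blocks.

**The prior.** Fix an integer $n\ge1$ and put $\eta=2^{-16}$. The side vertices have independent $\mathcal N(0,\tau^2)$ values, where $\tau\le1$ and
$$(n-1)\tau^2\le\eta^2/\log w .$$
In the *plain* instance, all other rewards are zero. We also use two variants.

- In the *congested* instance, the spine vertices have independent $\mathcal N(0,1)$ contexts.
- In the *correlated* instance, $n=1$. Each spine contains $\lfloor\ell/\lambda\rfloor$ disjoint groups of $\lambda$ vertices, and the vertices of a group share one independent $\mathcal N(0,1)$ value. The covariance has operator norm $\lambda$.

Fix a block. Let $V_{t,i}$ be the value of the best traversal of ladder $i$ in round $t$, and let $I_t^*$ be the best ladder. Let $s^2$ equal $\tau^2\ell/2$ plus the variance of the total reward of one spine. Call a ladder *mature* in round $t$ if it has been visited at least $n$ times before that round. Let $F$ count the rounds in which the chosen ladder is not mature, and let $\mathrm{BR}_0$ be the Bayesian regret in this block.

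**Lemma 8 (One block).** *For every policy:*

*(a) $\mathrm{BR}_0\ge\frac{\tau\ell}4\big(\mathbb EF-16\eta(n-1)w\big)$. This also holds if only one ladder is open in each round.*

*(b) For $t\le T+1$, $\ \mathbb P(I_t^*\text{ is mature in round }t)\le2\sqrt{\mathbb EF/(nw)}$.*

*(c) In each round, with probability at least $3/4$, the best ladder beats all others by at least $\Delta=s/(8\sqrt{\log w})$.*

*Proof.* Generate the successive observations of each vertex in advance, with any known context subtracted.

(a) For a side vertex $a$, let $m_a^{(j)}$ be its posterior mean after $j$ observations. This is a centered martingale, and its variance at $j=n-1$ is at most $\eta^2\tau^2$. Let $W_i$ be the sum of $\max_{j<n}|m_a^{(j)}|$ over the $2\ell$ side vertices of ladder $i$. Doob's inequality gives $\mathbb EW_i\le4\eta\tau\ell$. Call the ladder *bad* if $W_i>\tau\ell/4$. This has probability at most $16\eta$.

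Consider a visit to a ladder that is not mature. In each square, the difference of the two side values has posterior variance at least $\tau^2$. If its posterior mean is $m$, then either choice loses at least $\tau/\sqrt{2\pi}-|m|/2$ in conditional expectation, by convexity in $m$.

The visit therefore loses at least $\tau\ell/4$ if the ladder is not bad. The same holds on the first visit to any ladder, when all means are zero. This accounts for all $F$ visits, except at most $n-1$ per bad ladder.

(b) Let $\mathcal O_i$ consist of the policy's randomness, all contexts before round $t$, and all values, noise and contexts outside ladder $i$. Let $Y_i$ consist of the first $n-1$ observations of each vertex of ladder $i$. The event $E_i$ that ladder $i$ is mature in round $t$ is determined by $(\mathcal O_i,Y_i)$, because the decision to make an $n$-th visit uses no further data from that ladder.

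Let $h\in[0,1]$ be the probability that $I_t^*=i$, given $\mathcal O_i$ and the side values of ladder $i$. Conditioning also on $Y_i$ does not change $h$: when $n>1$, the spine observations are pure noise. Put $U=\mathbb E[h\mid\mathcal O_i]$. The $V_{t,j}$ are i.i.d. over $j$ and continuous, so $U$ is distributed as the minimum of $w-1$ uniform variables. Hence $\mathbb EU^2\le2/w^2$.

A side value and the mean of its first $n-1$ observations have squared correlation $\rho\le\eta^2/\log w$, with $\rho=0$ if $n=1$. Let $q_i=\mathbb E[h\mid\mathcal O_i,Y_i]$. By Lemma 11(ii), applied given $\mathcal O_i$, and Jensen's inequality,
$$\mathbb Eq_i^2\le\mathbb EU^{2/(1+\rho)}\le(2/w^2)^{1/(1+\rho)}\le4/w^2 .$$
Since $n\sum_i\mathbf 1_{E_i}\le F$, Cauchy–Schwarz gives
$$\mathbb P(I_t^*\text{ is mature})=\sum_i\mathbb E[\mathbf 1_{E_i}q_i]\le\sqrt{\mathbb EF/n}\,\sqrt{4/w}.$$

(c) For i.i.d. Gaussians $y,y'$, the two terms of $\max(y,y')=\frac{y+y'}2+\frac{|y-y'|}2$ are independent. Thus $V_{t,i}=sZ_i+A_i$, where the $Z_i$ are independent standard Gaussians, independent of the $A_i$.

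For every real $y$, the supremum of the standard Gaussian density on $[y,\infty)$ equals $\mathbb E[Z_+\mathbf 1_{\{Z\ge y\}}]$. Apply this to each $Z_i$, conditionally on all other variables, with $y$ the threshold at which ladder $i$ becomes best. Summing over $i$, the probability that the gap is at most $\Delta$ is bounded by
$$\frac\Delta s\,\mathbb E(Z_{I_t^*})_+\le\frac\Delta s\sqrt{2\log(w+1)}\le\frac14 .$$
∎

**Proof of Theorem 4.** First consider a plain or correlated instance with $T\ge2n$. If $\mathbb EF\ge nw/64$, Lemma 8(a) gives $\mathrm{BR}_0\ge c\tau\ell nw$. Otherwise, apply (b) at $t=T+1$ together with (c). With probability at least $1/2$, the best ladder is used fewer than $T/2$ times and leads by $\Delta$. Then $\mathrm{BR}_0\ge T\Delta/4$. Summing over blocks,
$$\mathrm{BR}(T)\ge cK\min\Big\{\tau n\ell^{D-1},\ \frac{Ts}{\ell\sqrt{\log w}}\Big\}.\tag{7}$$

(i) Use the plain instance with
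$$\ell=\Big\lfloor\min\Big\{\frac{K-1}{d_0},\,T^{\frac2{2D-1}}\Big\}\Big\rfloor,\qquad n=\Big\lceil\frac T{\ell^{D-1/2}}\Big\rceil,\qquad\tau=\frac\eta{\sqrt{n\log w}} .$$
Then $n\le2T/\ell^{D-1/2}\le T/2$ and $w\le T$. Both entries of the minimum in (7) are at least $c\tau T/\sqrt{\ell\log w}$. Hence $\mathrm{BR}(T)\ge cK\sqrt{T\ell^{D-3/2}}/\log w$, as required.

(iv) Use the correlated instance with $\tau=1$ and $\ell=\lfloor\bar T^{2/(2D-1)}\rfloor$. The assumptions give $\ell\ge\lambda$, $d_0\ell\le K-1$ and $w\le T$. Since $s^2\ge\lambda\ell/2$, (7) yields $\mathrm{BR}(T)\ge cK\min\{\ell^{D-1},\bar T/\sqrt{\ell\log w}\}$, as required.

For the remaining parts, take $n=\lceil2^{10}T/w\rceil$. Since $F\le T$, Lemma 8 gives
$$\mathrm{BR}_0\ge\frac{\tau\ell}4\Big(\mathbb EF-\frac T4\Big),\qquad\mathbb P(I_t^*\text{ is mature in round }t)\le\frac1{16}.\tag{8}$$

(ii) Use the congested instance with $\ell=\lfloor\min\{(K-1)/d_0,T^{1/D}\}\rfloor$ and $\tau=\eta/\sqrt{n\log w}$. If $\mathbb EF\ge T/2$, then $\mathrm{BR}_0\ge\tau\ell T/16$.

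Otherwise, consider the rounds in which the chosen ladder is mature, the best ladder is not, and the gap is at least $\Delta$. Their expected number is at least $(\frac12-\frac1{16}-\frac14)T$. Since $n\ge\ell$ and $s^2\ge\ell$, we have $\Delta\ge\tau\ell/8$.

In both cases $\mathrm{BR}_0\ge c\tau\ell T$. Using $n\le2^{11}T/w$ and summing over blocks gives $\mathrm{BR}(T)\ge cK\sqrt{Tw/\log w}$, as required.

(iii) Use a single plain block with $\ell=\lfloor K/(2d_0)\rfloor$. Set $\tau=1$ if $n=1$, and $\tau=\eta/\sqrt{n\log w}$ otherwise. In the latter case $n\le2^{11}T/w$, so in both cases
$$\tau\ell T\ge cK\min\Big\{T,\sqrt{TK^{D-1}/\log K}\Big\}.\tag{9}$$
Open one ladder per round, in cyclic order. No ladder is visited more than $n$ times, so $F=T$. Now (8) and (9) prove the claim. ∎

### A.3 Standard algorithms and growth

The next lemma says that, under a centered prior, a route can earn reward only to the extent that it has been observed.

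**Lemma 9.** *Suppose the arms used by a family $\mathcal R$ have i.i.d. $\mathcal N(0,\tau^2)$ values, every member has $\ell$ arms, and $|\mathcal R|\le e^\ell$. For a random $\mathbf a\in\mathcal R$, put*
$$\delta_t(\mathbf a)=\sum_{a\in\mathbf a}\big(\tau^2-\sigma_t^2(a)\big),\qquad\alpha(\mathbf a)=\frac{\mathbb E\,\delta_t(\mathbf a)}{\tau^2\ell}\in[0,1].$$
*Then $|\mathbb E\mu_t(\mathbf a)|\le\tau\ell\sqrt{2\alpha(\mathbf a)}$. If $\mathbf a_t$ maximizes the GP-UCB index over $\mathcal R$ with $\beta_t>0$, then every random $\mathbf b\in\mathcal R$ satisfies*
$$\alpha(\mathbf a_t)\le2\alpha(\mathbf b)+\sqrt{8/\beta_t}\,\Big(\sqrt{\alpha(\mathbf a_t)}+\sqrt{\alpha(\mathbf b)}\Big).\tag{10}$$

*Proof.* Fix a deterministic $\mathbf c\in\mathcal R$ and a real $\theta$. The variable $\exp(\theta\mu_t(\mathbf c)-\theta^2\delta_t(\mathbf c)/2)$ is the posterior mean of $\exp(\theta f(\mathbf c)-\theta^2\tau^2\ell/2)$, so its expectation is one. Summing over $\mathbf c$ and using Jensen's inequality,
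$$\mathbb E\big[\theta\mu_t(\mathbf a)-\theta^2\delta_t(\mathbf a)/2\big]\le\ell .$$
Optimizing over $\theta$ proves the first claim.

For $0\le\sigma\le\tau$, we have $(\tau^2-\sigma^2)/(2\tau)\le\tau-\sigma\le(\tau^2-\sigma^2)/\tau$. Comparing the indices of $\mathbf a_t$ and $\mathbf b$ gives
$$\sqrt{\beta_t}\,\frac{\delta_t(\mathbf a_t)}{2\tau}\le\sqrt{\beta_t}\,\frac{\delta_t(\mathbf b)}{\tau}+\mu_t(\mathbf a_t)-\mu_t(\mathbf b).$$
Take expectations and apply the first claim. ∎

**Proof of Theorem 5.** (i) Take the block from Theorem 4(iii), with all ladders open. Append in series one more ladder of $\ell$ squares. In each of its squares, one side has known value $10$ and the other has an independent $\mathcal N(0,1)$ value. Routes still have at most $K$ vertices. By (9), it suffices to show $\mathrm{BR}(T)\ge c\tau\ell T$.

Under GP-TS, the chosen ladder of the block and the best ladder have the same law given $\mathcal H_t$. Thus (8) gives first $\mathbb EF\ge15T/16$ and then the claim.

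Under GP-UCB, no unknown side of the appended ladder is tried while $\beta_t<100$. Each such round costs at least $\ell\,\mathbb E(Z-10)_+\ge c\tau\ell$, where $Z\sim\mathcal N(0,1)$.

When $\beta_t\ge100$, apply Lemma 9 to the sets of side vertices used by traversals of the block. There are $w2^\ell\le e^\ell$ of them, since $K\ge C$. As $T<nw$, some ladder is not mature, and a traversal $\mathbf b$ of that ladder has $\alpha(\mathbf b)\le\eta^2$. Inequality (10) then forces $\alpha(\mathbf a_t)\le1/8$. The expected reward in the block is therefore at most $\tau\ell/2$. The best traversal of a single ladder has expected value $\tau\ell/\sqrt\pi$, so this round also costs at least $c\tau\ell$.

(ii) Let $V=f(\mathbf a^*)$ be the optimal value. Always stepping to the better neighbor shows that $\mathbb EV\ge(K-1)/\sqrt\pi$. The statement for PTS now follows from Theorem 3(i). For the other algorithms, apply Lemma 9 with $\tau=1$ and $\ell=K$. It suffices to show $\alpha(\mathbf a_t)\to0$ for each $t\le T$.

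Let $B_t$ be the set of arms visited before round $t$. Note that $\delta_t(\mathbf a)\le|\mathbf a\cap B_t|$.

For GP-UCB, let $\mathbf b$ be an independent uniformly random route. Each level $i$ contains at most $T$ vertices of $B_t$, and $\mathbf b$ visits each with probability at most $(i+1)^{-1/2}$. Thus $\alpha(\mathbf b)\le2T/\sqrt K$, and (10) gives the claim.

For GP-TS, we adapt an argument of O'Donnell & Servedio (2007). The event $\{a\in B_t\}$ does not depend on the value $f(a)$, and $\partial V/\partial f(a)=\mathbf 1_{\{a\in\mathbf a^*\}}$ almost everywhere. Posterior sampling and Gaussian integration by parts give
$$\mathbb E|\mathbf a_t\cap B_t|=\mathbb E|\mathbf a^*\cap B_t|=\mathbb E\big[Vf(B_t)\big].$$
The values of newly visited arms are independent standard Gaussians given the past. Hence $f(B_t)$ has mean zero and second moment $\mathbb E|B_t|\le KT$. By Cauchy–Schwarz and Lemma 11(iii),
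$$\alpha(\mathbf a_t)\le\sqrt{T\operatorname{Var}(V)/K}\to0 .$$
∎

**Proof of Proposition 6.** (i) Use Theorem 2 with one phase and spacing $\ell$, taking $H_1=(K/\ell)\log g(\ell)$ and $M_1=Kg(\ell)$. Then
$$\frac{\mathrm{BR}(T)}{KT}\le\sqrt{\frac{2\lambda\log g(\ell)}\ell}+\sqrt{\frac{2Lg(\ell)\log(eg(\ell))}T}.$$
Let $\ell$ tend to infinity sufficiently slowly with $T$.

(ii) Fix an integer $q>1/\epsilon$. Take a tree with $\lfloor K/2\rfloor$ levels and zero rewards that splits in two at every $q$-th level. Attach to each leaf its own path of $\lceil K/2\rceil$ vertices with i.i.d. $\mathcal N(0,1)$ values, and let $\mathcal S$ consist of the maximal paths. Then $\mathrm{vol}(r)\le(r+1)2^{1+r/q}\le C_\epsilon e^{\epsilon r}$.

There are $2^{\Theta(K/q)}$ routes with i.i.d. $\mathcal N(0,\lceil K/2\rceil)$ values, so the expected optimum is at least $c_\epsilon K$ for large $K$. A policy tries at most $T$ routes, and each new one has an independent value. Its expected reward per round is thus at most $\sqrt{2K\log T}=o(K)$. ∎

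### A.4 Additional lemmas

The following inequality is a Gaussian form of the coordinatewise entropy bound of Russo & Van Roy (2016).

**Lemma 10.** *Let $\chi(a)$ be centered Gaussian variables with variances $s_a^2$, indexed by a set of at most $M\ge K$ arms. Let $\mathbf a$ be a random subset of at most $K$ of these arms, with arbitrary dependence on $\chi$. Then*
$$\mathbb E\,\chi(\mathbf a)\le\Big(2K\log(eM/K)\ \mathbb E\sum_{a\in\mathbf a}s_a^2\Big)^{1/2}.$$

*Proof.* For a standard Gaussian $Z$ and an event $E$ of probability $p>0$, Jensen's inequality gives $e^{\theta\mathbb E[Z\mid E]}\le e^{\theta^2/2}/p$. Hence $\mathbb E[Z\mathbf 1_E]\le p\sqrt{2\log(1/p)}$. With $p_a=\mathbb P(a\in\mathbf a)$, Cauchy–Schwarz yields
$$\mathbb E\chi(\mathbf a)\le\Big(\sum_ap_as_a^2\Big)^{1/2}\Big(2\sum_ap_a\log(1/p_a)\Big)^{1/2}.$$
Put $P=\sum_ap_a\le K$. By concavity, $\sum_ap_a\log(1/p_a)\le P\log(eM/P)\le K\log(eM/K)$. ∎

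**Lemma 11 (Cited results).** *Let $X$ and $X'$ be independent standard Gaussian vectors.*

*(i) (Talagrand, 1996.) If a law $\nu$ has relative entropy $H$ with respect to the law of $X$, then there is a coupling of $Y\sim\nu$ and $X$ with $\mathbb E\|Y-X\|^2\le2H$.*

*(ii) (Nelson, 1973.) For $\rho\in[0,1]$ and bounded measurable $h$,*
$$\big\|\mathbb E[h(\sqrt\rho X+\sqrt{1-\rho}X')\mid X]\big\|_2\le\|h(X)\|_{1+\rho}.$$

*(iii) (Chatterjee, 2008, Section 8.) Give the vertices of $\mathbb Z^2$ i.i.d. standard Gaussian weights. The maximum weight of an oriented path with $K$ vertices starting at the origin has variance $o(K)$.*
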